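# Debiasing the Discrete Laplace Mechanism by Inclusion–Exclusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Hillebrand, Imola, Pagh, and Sejer (2026) proved that data released with discrete Laplace noise can be post-processed into an unbiased estimate of any function $f$ of the data, provided that $f$ of the noisy data is integrable. We give a simpler proof of their theorem at full strength. After writing the noise as a difference of geometric variables, it rests on two observations:

1. By memorylessness, shifting the argument of $f$ is the same as conditioning on some of these variables being nonzero.
2. The expected value of the estimator is therefore an inclusion–exclusion sum, which keeps only the outcome in which no noise was added.

The proof handles all dimensions at once. It needs no induction, no case analysis of the noise distribution, and no separate convergence estimate.

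## 1 Introduction

A differentially private release can be analyzed in any way at no further cost in privacy, but the analysis has to account for the noise. If $\tilde x$ is a noisy version of $x$ and $f$ is non-linear, then $f(\tilde x)$ is typically biased, and averaging many such estimates does not remove the bias. For the discrete Laplace mechanism of Ghosh et al. [2009], this problem was solved by Hillebrand et al. [2026]. Their main theorem (their Theorem 2) says that a fixed linear combination of the values $f(\tilde x+\xi)$, $\xi\in\{-1,0,1\}^n$, has expectation $f(x)$ whenever $\mathbb E|f(\tilde x)|<\infty$.

**Debiasing by Inclusion–Exclusion.** Existing proofs verify, in one dimension, that the coefficients of this combination cancel against the two-sided mass function of the noise. They then add one coordinate at a time. We instead regard the noise as coming from $2n$ independent geometric sources, each pushing one coordinate up or down. With a known positive probability all the sources are zero, and then $f(\tilde x)$ is exactly right. Inclusion–exclusion isolates this event, and the resulting formula is the estimator.

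### 1.1 Overview of Our Contributions

Section 2 contains the new proof of the debiasing theorem (Theorem 1). It uses only two textbook facts about the geometric distribution, each proved in one line in Section 1.3.

The later sections record by-products and are not needed for that proof. Section 3 shows that uniqueness of the estimator follows from Theorem 1 itself (Corollary 2), and that the proof applies to other noise built from geometric variables (Proposition 3). Section 4 uses the same view of the noise to recover the conversion to the continuous Laplace mechanism (Proposition 4).

The statements of Theorem 1, Corollary 2, and Proposition 4 are due to Hillebrand et al. [2026].

### 1.2 Related Work

**Debiasing Discrete Laplace Noise.** Ghazi et al. [2022, Lemma 10] treated univariate threshold functions by conditioning on a tail of the noise and using its geometric form. For general $f$, Hillebrand et al. [2026, Appendix A] expand the univariate expectation, cut the two shifted series into four half-series, reindex and recombine these, and then induct on $n$. Integrability of the shifted terms is left implicit.

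The shortest earlier argument we know is in Du et al. [2026, Eqs. (27)–(28)], within their analysis of Tulap noise. They check, separately for $k=0$ and $k\neq0$, that the discrete Laplace mass function $\mu$ with parameter $p$ satisfies

$$(1+p^2)\mu(k)-p\,\mu(k-1)-p\,\mu(k+1)=(1-p)^2\,\mathbf 1[k=0]. \tag{1}$$

They then reindex the univariate expectation, having first established absolute convergence. Their Theorem 1 composes univariate estimators by induction, assuming that the final estimator is integrable. An equivalent of (1) also appears in the uniqueness proof of Hillebrand et al. [2026, Appendix B.1]. Section 5 compares this route with ours.

**Debiasing Continuous Laplace Noise.** Hillebrand et al. [2023] handled polynomials. Calmon et al. [2025] used Fourier analysis to handle twice-differentiable tempered functions of one variable.

**Geometric Variables.** Our ingredients are all classical. The representation of discrete Laplace noise as a difference of geometric variables can be found in Inusah and Kozubowski [2006]. Gupte and Sundararajan [2010, Section 3] meet the coefficients in (1) when inverting the truncated geometric mechanism, and write them as two nested first-order differences. This is the one-dimensional form of (3) below. Unbiased estimation under one-sided noise was studied by Tate [1959] for truncation parameters and by Klotz [1970] for shifted geometric distributions. We have not seen the debiasing theorem proved by inclusion–exclusion before.

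### 1.3 Definitions

Fix $p\in(0,1)$. Inequalities between vectors are coordinatewise, and $|a|$ is the number of ones in $a\in\{0,1\}^n$.

**Definition 1 (Discrete Laplace mechanism).** The distribution $\mathrm{DLap}(p)$ gives mass $\frac{1-p}{1+p}p^{|k|}$ to each $k\in\mathbb Z$. On input $x\in\mathbb Z^n$ the mechanism releases $\tilde x=x+\eta$, where $\eta$ has independent $\mathrm{DLap}(p)$ entries.

**Definition 2 (Geometric distribution).** The distribution $\mathrm{Geo}(p)$ gives mass $(1-p)p^k$ to each integer $k\ge0$.

For independent $G,G'\sim\mathrm{Geo}(p)$ we use the following facts.

- **Memorylessness.** For an integer $a\geq 0$, the event $G\ge a$ has probability $p^a$, and the law of $G$ given this event is the law of $G+a$. Indeed, $\Pr[G=k+a]=p^a\Pr[G=k]$ for all $k\ge0$.
- **Differences.** We have $G-G'\sim\mathrm{DLap}(p)$. Indeed, summing over $m=\min(G,G')$ gives $\Pr[G-G'=k]=\sum_{m\ge0}(1-p)^2p^{2m+|k|}=\frac{1-p}{1+p}p^{|k|}$.

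## 2 Debiasing by Inclusion–Exclusion

**Univariate Case.** We first illustrate the idea for $n=1$. The estimator is $g(y)=f(y)-\frac{p}{(1-p)^2}\bigl(f(y+1)-2f(y)+f(y-1)\bigr)$, or equivalently

$$(1-p)^2g(y)=f(y)-p\,f(y+1)-p\,f(y-1)+p^2f(y).$$

Put $y=\tilde x=x+G-G'$ and take expectations. By memorylessness, the right side integrates $f(\tilde x)$ over all outcomes, subtracts those with $G\ge1$, subtracts those with $G'\ge1$, and adds back those with both. Only the outcome $G=G'=0$ remains, and it contributes $(1-p)^2f(x)$.

**Multivariate Case.** The same argument works directly for every $n$.

**Theorem 1** (Hillebrand et al. [2026, Theorems 1 and 2])**.** *Let $f:\mathbb Z^n\to\mathbb R$ and $p\in(0,1)$, and set*

$$g(y)=\sum_{\xi\in\{-1,0,1\}^n}f(y+\xi)\prod_{j=1}^n\alpha_{\xi_j},\qquad \alpha_0=1+\frac{2p}{(1-p)^2},\quad \alpha_{\pm1}=\frac{-p}{(1-p)^2}. \tag{2}$$

*For every $x\in\mathbb Z^n$ with $\mathbb E|f(\tilde x)|<\infty$, the variable $g(\tilde x)$ is integrable and $\mathbb E[g(\tilde x)]=f(x)$.*

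*Proof.* We have $(1-p)^2\alpha_0=1+p^2$ and $(1-p)^2\alpha_{\pm1}=-p$. That is, $(1-p)^2\alpha_{\xi_j}$ is the sum of $(-p)^{a_j+b_j}$ over the bits $a_j,b_j$ with $a_j-b_j=\xi_j$. So (2) reads

$$(1-p)^{2n}g(y)=\sum_{a,b\in\{0,1\}^n}(-p)^{|a|+|b|}f(y+a-b). \tag{3}$$

Write $\tilde x=x+A-B$, where the $2n$ entries of $A$ and $B$ are independent $\mathrm{Geo}(p)$ variables. By memorylessness and independence, the event $\{A\ge a,\,B\ge b\}$ has probability $p^{|a|+|b|}>0$, and the law of $\tilde x$ given this event is the law of $\tilde x+a-b$. Hence

$$p^{|a|+|b|}\,\mathbb E\bigl[f(\tilde x+a-b)\bigr]=\mathbb E\bigl[f(\tilde x)\,\mathbf 1[A\ge a,\,B\ge b]\bigr], \tag{4}$$

and the same identity for $|f|$ shows that $f(\tilde x+a-b)$ is integrable. Combining (3) and (4),

$$
\begin{aligned}
(1-p)^{2n}\,\mathbb E[g(\tilde x)]
&=\mathbb E\Bigl[f(\tilde x)\sum_{a,b\in\{0,1\}^n}(-1)^{|a|+|b|}\,\mathbf 1[A\ge a,\,B\ge b]\Bigr]\\
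&=\mathbb E\bigl[f(\tilde x)\,\mathbf 1[A=B=0]\bigr]\;=\;(1-p)^{2n}f(x).
\end{aligned}
$$

The second equality is inclusion–exclusion: the inner sum is the expansion of $\prod_{j}(1-\mathbf 1[A_j\ge1])(1-\mathbf 1[B_j\ge1])$. ∎

**Comment.** The coefficients need not be known in advance. Reading the last display backwards and applying (4) produces the estimator (3). The vectors $A$ and $B$ occur only in the analysis, so it does not matter how the mechanism samples its noise.

## 3 Further Properties of the Estimator

### 3.1 Uniqueness

Here an estimator is called *unbiased for $f$* if, on every input $x\in\mathbb Z^n$, it is integrable with mean $f(x)$.

**Corollary 2** (Hillebrand et al. [2026, Theorem 4])**.** *Every deterministic unbiased estimator for $f$ equals the function $g$ in (2). On every input, each randomized unbiased estimator for $f$ has variance at least that of $g(\tilde x)$.*

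The original proof carries out a second coordinate-by-coordinate cancellation. It is enough to apply Theorem 1 to the competing estimator, as we do in Appendix A.1.

### 3.2 Other Noise Distributions

The proof of Theorem 1 does not depend on the geometric sources sharing a parameter or acting along the coordinate axes.

**Proposition 3.** *Let $x,v_1,\dots,v_m\in\mathbb R^d$ and $X=x+\sum_iG_iv_i$, where the $G_i\sim\mathrm{Geo}(p_i)$ are independent and $p_i\in(0,1)$. If $f:\mathbb R^d\to\mathbb R$ satisfies $\mathbb E|f(X)|<\infty$, then*

$$\frac1{\prod_{i=1}^m(1-p_i)}\sum_{S\subseteq\{1,\dots,m\}}\Bigl(\prod_{i\in S}(-p_i)\Bigr)\,f\Bigl(X+\sum_{i\in S}v_i\Bigr)$$

*is integrable with mean $f(x)$.*

This covers a different privacy parameter in each coordinate, one-sided or asymmetric geometric noise, and correlated noise $M\eta$ for any real matrix $M$. The proof is written out in Appendix A.2.

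## 4 From Discrete to Continuous Laplace Noise

Splitting the noise into one-sided parts also explains why it can be post-processed into continuous Laplace noise. We use the classical fact that an exponential variable has independent integer and fractional parts (see Deng and Chhikara [1990]). Let $\varepsilon=\ln(1/p)$.

**Proposition 4** (Hillebrand et al. [2026, Theorem 10])**.** *Let $\eta\sim\mathrm{DLap}(p)$, and let $Y$ be an independent variable with density $\frac{\varepsilon}{2(1-p)^2}\bigl(p^{|y|}-p^{2-|y|}\bigr)$ on $[-1,1]$. Then $\eta+Y$ has density $\frac\varepsilon2p^{|z|}$.*

*Proof.* Let $T,T'$ be independent exponential variables of rate $\varepsilon$, so that $T-T'$ has density $\int_0^\infty\varepsilon^2p^{2t+|z|}\,dt=\frac\varepsilon2p^{|z|}$. For an integer $k\ge0$ and $u\in[0,1)$, the density of $T$ at $k+u$ factors as $(1-p)p^k\cdot\frac{\varepsilon p^u}{1-p}$. Thus $T=G+U$ and $T'=G'+U'$, where all four variables are independent, $G,G'\sim\mathrm{Geo}(p)$, and $U,U'$ have density $\frac{\varepsilon p^u}{1-p}$ on $[0,1)$.

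In $T-T'=(G-G')+(U-U')$, the first summand is $\mathrm{DLap}(p)$. The second has density

$$\frac{\varepsilon^2}{(1-p)^2}\int_0^{1-|y|}p^{2u+|y|}\,du=\frac{\varepsilon}{2(1-p)^2}\bigl(p^{|y|}-p^{2-|y|}\bigr)$$

on $[-1,1]$, as required. ∎

## 5 Discussion and Limitations

The earlier arguments are also elementary, so the gain lies in what no longer has to be checked. The table compares our proof with a complete proof along the shortest earlier route.

| Task | Route through (1) | Proof in Section 2 |
|---|---|---|
| Cancellation | Verify (1), treating the origin and the tails separately | $1-\mathbf 1[G\ge1]=\mathbf 1[G=0]$ |
| Removing the shifts | Reindex doubly infinite series | Memorylessness, (4) |
| Integrability | A separate bound on the shifted series | Already contained in (4) |
| Dimension $n$ | Lift the univariate result | No separate step |

The inductions in the earlier papers could be replaced by multiplying (1) over the coordinates, but the first three tasks would remain. In exchange, our proof needs the regrouping (3) and the standard fact that $G-G'\sim\mathrm{DLap}(p)$.

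The method relies on memorylessness and on each noise source vanishing with positive probability. It therefore does not directly apply to discrete Gaussian or continuous noise. Since the estimator is unchanged, so are its $3^n$ function evaluations and its possibly large variance. We have not revisited the variance bounds, fast algorithms, or Staircase conversion of Hillebrand et al. [2026].

## A Deferred Proofs for Section 3

### A.1 Proof of Corollary 2

Let $h:\mathbb Z^n\to\mathbb R$ be unbiased for $f$, and let $y\in\mathbb Z^n$. Since $h(y+\eta)$ is integrable, Theorem 1 applies to the function $h$ on input $y$. Using it, and then unbiasedness of $h$ on the inputs $y+\xi$, we get

$$h(y)=\sum_{\xi}\mathbb E[h(y+\eta+\xi)]\prod_j\alpha_{\xi_j}=\sum_\xi f(y+\xi)\prod_j\alpha_{\xi_j}=g(y).$$

Now let $\delta(\tilde x,R)$ be unbiased for $f$, where $R$ is independent auxiliary randomness. Every $y\in\mathbb Z^n$ is released with positive probability, so $h(y)=\mathbb E[\delta(y,R)]$ is well defined. This is a deterministic unbiased estimator, and hence equals $g$. Jensen's inequality, conditionally on $\tilde x$, gives

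$$\mathbb E\bigl[(g(\tilde x)-f(x))^2\bigr]\le\mathbb E\bigl[(\delta(\tilde x,R)-f(x))^2\bigr].\qquad∎$$

### A.2 Proof of Proposition 3

Multiply the identity

$$\prod_{i=1}^m\bigl(1-\mathbf 1[G_i\ge1]\bigr)=\sum_S(-1)^{|S|}\,\mathbf 1[G_i\ge1\text{ for all }i\in S]$$

by $f(X)$ and take expectations. The left side gives $f(x)\prod_i(1-p_i)$. The event indexed by $S$ has probability $\prod_{i\in S}p_i>0$, and the law of $X$ given this event is the law of $X+\sum_{i\in S}v_i$. So $f(X+\sum_{i\in S}v_i)$ is integrable, and the term indexed by $S$ gives

$$\Bigl(\prod_{i\in S}(-p_i)\Bigr)\,\mathbb E\Bigl[f\Bigl(X+\sum_{i\in S}v_i\Bigr)\Bigr].$$

Dividing by $\prod_i(1-p_i)$ finishes the proof. ∎
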